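\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\qedsymbol}{$\blacksquare$}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title[Prediction in Inverse Games]{Prediction in Inverse Games:\\ A Short Proof of the Corrected Out-of-Sample Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A game learned from observed equilibria should predict equilibria that were not observed. Mallick, Rahimi Baghbadorani, Mohajerin Esfahani, and Grammatico state a finite-sample guarantee of this kind for a kernel model of strongly monotone games, and derive it from Rademacher complexity. Their inequality is false as printed. We give a short proof of a corrected version, which has the same estimator, hypotheses, error threshold, confidence term, and rate. The proof adds Gaussian noise to the learned operator and evaluates the regularized gap function. It needs no bounded-differences inequality, symmetrization, contraction, or Lipschitz estimate. The corrected complexity term has optimal order in the dimension. The printed inequality follows verbatim under a condition on the design parameters that is necessary up to an absolute constant. It also holds for all design parameters once the sample is large.
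\end{abstract}

\maketitle

\section{Introduction}
An observer of a non-cooperative game sees signals and the equilibrium actions they induce, but not the agents' costs. Inverse game theory fits a game to these observations. A network operator, for instance, may fit a game to past loads and bandwidth allocations, and then solve it to forecast the allocation under a new load. The statistical question is how far such a forecast can lie from the action that the agents take.

Bertsimas, Gupta, and Paschalidis \cite{BGP} answered this question for inverse variational inequalities, using Rademacher complexity \cite{BM} for kernel models. Mallick et al.\ \cite{MRMG} proposed a kernel model that is strongly monotone by construction. Our subject is their guarantee for this model \cite[Theorem~4.4]{MRMG}, which we regard as their main theorem. Their argument combines two applications of McDiarmid's inequality with a ghost sample, Lipschitz estimates, a contraction inequality, and a kernel Rademacher bound. Since the operators are vector-valued, this route also calls for a vector contraction inequality such as Maurer's \cite{Maurer}. In related work, \cite{Fatemi} proves tight scenario bounds for noiseless inverse optimization, \cite{Feik} compares training losses with the prediction error, and \cite{Li} analyzes a regularized loss through Rademacher complexity. We know of no other proof of the guarantee in \cite{MRMG}.

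We use two classical ideas. The first is Fukushima's regularized gap function \cite{Fukushima}, with the error bounds of \cite{Pang,TFI}. The second is Catoni's PAC-Bayes inequality \cite{Catoni} for a shifted Gaussian measure, a choice that goes back to Langford and Shawe-Taylor \cite{LST}; see also \cite{McAllester}. Gaussian perturbations have been applied to squared and smooth losses in \cite{CatoniGram,LCG}, and the benefit of smoothness when the training loss is small is known from \cite{SST}. We prove the forms of both ideas that we need. Our contributions are the following.
\begin{enumerate}
\item \textbf{A short proof.} When noise is added to the operator, the regularized gap dominates the squared prediction error with probability at least one half. It is also at most a multiple of the first-order loss plus the squared noise. These two facts and an exponential Markov inequality give the guarantee (Theorem~\ref{main}).
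\item \textbf{The range of validity of the original bound.} The statement in \cite{MRMG} cannot be proved in full, because it is false (Example~\ref{counter}). Theorem~\ref{main} changes one of its terms and recovers the original under an explicit condition. The new term and the condition are both optimal up to constants in the worst case (Proposition~\ref{sharp}). For large samples the condition can be dropped (Proposition~\ref{large}).
\end{enumerate}

\subsection*{Notation}
We write $\|\cdot\|$ for the norm of $\R^n$ or $\ell^2$, and $\|\cdot\|_1$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm Fr}$ for the $\ell^1$, operator, and Frobenius norms. The standard basis vectors are $e_i$, Euler's number is $\ee$, and $[T]=\{1,\dots,T\}$. All problem data are measurable.

\section{Problem Description}
Given a signal $s\in\mathbb S$, each agent $i$ chooses an action in a set $\U^i(s)$. The joint action lies in $\U(s)=\prod_i\U^i(s)\subset\R^n$. An observation is a pair $z=(s,u)$ with $u\in\U(s)$, and the training set is $\mathcal D=\{z_t=(s_t,u_t)\}_{t=1}^T$.

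\begin{assum}[Data and feasible sets]\label{ass}
The following hold.
\begin{enumerate}
\item \emph{Sampling.} The training and test observations are i.i.d.
\item \emph{Geometry.} Each $\U(s)$ is a non-empty polytope in the ball $\{\|u\|\le V\}$, where $V>0$.
\end{enumerate}
\end{assum}
If (ii) holds only almost surely, we discard a null set of signals.

Let $k(x,y)=\exp(-\gamma\|x-y\|^2)$. The model of \cite{MRMG} has parameters $\theta=(\theta_R,S,a)$, with $S=-S^\top$ and $a\in\R^T$. Its pseudogradient and first-order loss are
\[
F_\theta(s,u)=\theta_Ru+\varphi(s)Su+\sum_{t=1}^Ta_t\nabla_uk(u_t,u),
\qquad
L_\theta(z)=\max_{y\in\U(s)}\langle F_\theta(z),u-y\rangle ,
\]
where $\varphi$ is a known scalar feature. After its multipliers are eliminated by linear programming duality, the training problem of \cite[Theorem~4.3]{MRMG} reads
\begin{equation}\label{prog}
\begin{aligned}
\min_{\theta,\epsilon}\quad&\|\epsilon\|+\mathrm{pen}(a)\\
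\text{s.t.}\quad&L_\theta(z_t)\le\epsilon_t\quad\forall t\in[T],\qquad
\lambda_g+C_k\sqrt{a^\top K_ga}\le\theta_R\le\lambda_R .
\end{aligned}
\end{equation}
Here $\lambda_g>0$, $C_k=2\sqrt3\gamma$, and $K_g=[k(u_i,u_j)]_{i,j}$. Of the quadratic penalty we use only that it is nonnegative and vanishes at $a=0$. We denote by $\hat\eta_T$ the objective value of the feasible point under consideration.

\begin{defn}[Prediction error]
Let $F_\theta$ be $\zeta$-strongly monotone for some $\zeta>0$, meaning that $\langle F_\theta(s,u)-F_\theta(s,y),u-y\rangle\ge\zeta\|u-y\|^2$ for all $s$ and all $u,y\in\U(s)$. The predicted equilibrium is the unique $\hat u=\hat u(s)\in\U(s)$ with
\[
\langle F_\theta(s,\hat u),y-\hat u\rangle\ge0\qquad\forall y\in\U(s).
\]
The error at $z=(s,u)$ is $\Delta(z)=\|u-\hat u(s)\|$. Its average over $T'$ test observations is $\mathbf e_T$.
\end{defn}

Put $A=\sup_s\|\theta_RI+\varphi(s)S\|_{\rm op}$. The constants of \cite{MRMG}, which are used there as uniform bounds, are
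\[
G=AV+\sqrt{2\gamma/\ee}\,\|a\|_1,\qquad M=A+4\gamma C_\gamma\|a\|_1 ,
\]
where $C_\gamma>0$ depends only on $\gamma$. Since $\max_r2\gamma r\ee^{-\gamma r^2}=\sqrt{2\gamma/\ee}$, we have $\|F_\theta(s,u)\|\le G$ for $\|u\|\le V$. By rescaling $S$ we assume that $\sup_s|\varphi(s)|=1$. (If $\varphi$ is zero or unbounded, then either $G=\infty$ or the skew term vanishes. The latter case is covered by $\varphi=1$, $S=0$.)

Theorem~4.4 of \cite{MRMG} concerns a solution of \eqref{prog}. It asserts that, for $\alpha>0$ and with probability at least $1-\delta$ over $\mathcal D$,
\begin{equation}\label{claim}
\PP\bigg[\mathbf e_T\le\sqrt{\frac{\hat\eta_T+\alpha}{\zeta}}\,\bigg]\ge1-p_1-p_2,
\end{equation}
where $\PP$ refers to the test data and
\[
p_1=6GV\sqrt{\frac{\log(2/\delta)}{2T\alpha^2}},\qquad
p_2=\frac{4(G+2MV)(\lambda_R-\lambda_g)}{C_kT\alpha}\sqrt{\mathrm{Tr}(K)}.
\]
The matrix $K$ has blocks $\nabla_x\nabla_y^\top k(u_i,u_j)$, so $\mathrm{Tr}(K)=2\gamma nT$.

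Section~\ref{sec:proof} contains the whole proof of the corrected guarantee. Section~\ref{sec:range} and the appendix show why the correction is needed and when it is not. The proof does not depend on them.

\section{Guarantees for Non-Quadratic Monotone Games}\label{sec:proof}

\subsection{Loss functions}
Strong monotonicity and the definition of $\hat u$ give the standard estimate \cite{Pang}
\begin{equation}\label{basic}
\zeta\Delta(z)^2\le\langle F_\theta(z),u-\hat u\rangle\le\min\{L_\theta(z),\,G\Delta(z)\}.
\end{equation}
Noise in the operator can raise $L_\theta$ in proportion to its size. For the analysis we use a loss in which noise costs only its square.

\begin{defn}[Regularized gap \cite{Fukushima}]
For $f\in\R^n$ and an observation $z=(s,u)$, let
\[
\ell(f,z)=\max_{y\in\U(s)}\big\{2\langle f,u-y\rangle-\|u-y\|^2\big\}\ \ge0 .
\]
\end{defn}

\begin{lem}[Perturbed gap]\label{gap}
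If $F_\theta$ is $\zeta$-strongly monotone, then for every $q\in\R^n$,
\[
\Delta(z)^2+2\langle q,u-\hat u\rangle\ \le\ \ell\big(F_\theta(z)/\zeta+q,\,z\big)\ \le\ 2L_\theta(z)/\zeta+\|q\|^2 .
\]
\end{lem}
\begin{proof}
For the lower bound, take $y=\hat u$ and use \eqref{basic}. For the upper bound, use $2\langle q,u-y\rangle-\|u-y\|^2\le\|q\|^2$.
\end{proof}

\subsection{Gaussian perturbation}
We first write the model in coordinates that do not depend on the data.

\begin{lem}[Coordinates]\label{coord}
There are fixed $\R^n$-valued maps $\Phi_1,\Phi_2,\dots$ with $\sum_i\|\Phi_i(z)\|^2\le4n^2$ for all observations $z$, such that every $F_\theta$ equals $\sum_iw_i\Phi_i$ for some $w\in\ell^2$ with $\|w\|\le G$.
\end{lem}
\begin{proof}
The linear part of $F_\theta$ combines the fields $u$ and $\varphi(s)(e_ie_j^\top-e_je_i^\top)u$, $i<j$, with coefficients $\theta_R$ and $S_{ij}$. The squared norms of these fields sum to at most $nV^2$. The squared coefficients sum to $\theta_R^2+\frac12\|S\|_{\rm Fr}^2\le nA^2$, because $A^2=\theta_R^2+\|S\|_{\rm op}^2$.

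Expanding $\ee^{2\gamma\langle x,y\rangle}$ gives $k(x,y)=\sum_\nu\psi_\nu(x)\psi_\nu(y)$, where $\nu$ runs over multi-indices and $\psi_\nu(x)=\ee^{-\gamma\|x\|^2}\sqrt{(2\gamma)^{|\nu|}/\nu!}\;x^\nu$. Termwise differentiation gives $\sum_\nu\|\nabla\psi_\nu(u)\|^2=2\gamma n$. The kernel part of $F_\theta$ combines the fields $\nabla\psi_\nu$ with coefficient vector $\sum_ta_t\psi(u_t)$. This vector has norm at most $\|a\|_1$, because $k(x,x)=1$.

Multiply the first family of fields by $\sqrt n/V$ and the second by $\sqrt{\ee/(2\gamma)}$, and divide the coefficients accordingly. Then $\sum_i\|\Phi_i(z)\|^2\le n^2+\ee n\le4n^2$ and $\|w\|\le AV+\sqrt{2\gamma/\ee}\,\|a\|_1=G$.
\end{proof}

Let $\xi=(\xi_1,\xi_2,\dots)$ have independent standard normal entries. We use the formula for a Gaussian translation (Cameron--Martin; see \cite[Section~2.4]{Bogachev}): for $v\in\ell^2$ and measurable $H\ge0$,
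\begin{equation}\label{CM}
\E_\xi H(\xi)=\E_\xi\big[H(v+\xi)\,\ee^{-\langle v,\xi\rangle-\|v\|^2/2}\big].
\end{equation}
The next lemma is a special case of Catoni's inequality \cite{Catoni}.

\begin{lem}[Gaussian shift]\label{shift}
Let $h(x,z)\in[0,1]$ be a fixed measurable function of a sequence $x$ and an observation $z$. With probability at least $1-\delta$ over $\mathcal D$, every $v\in\ell^2$ satisfies
\[
\E_z\E_\xi h(v+\xi,z)\le\frac2T\sum_{t=1}^T\E_\xi h(v+\xi,z_t)+\frac{\|v\|^2+2\log(1/\delta)}{T}.
\]
\end{lem}
\begin{proof}
Put $\Psi(x)=\frac T2\E_zh(x,z)-\sum_th(x,z_t)$. Since $\ee^{-h}\le1-h/2$ on $[0,1]$, independence gives $\E_{\mathcal D}\,\ee^{\Psi(x)}\le1$ for every $x$. By Fubini's theorem and Markov's inequality, $\E_\xi\ee^{\Psi(\xi)}\le1/\delta$ with probability at least $1-\delta$. On this event, \eqref{CM} and Jensen's inequality give $\E_\xi\Psi(v+\xi)-\|v\|^2/2\le\log(1/\delta)$ for every $v$.
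\end{proof}

\subsection{Probabilistic performance guarantees}

\begin{theorem}[Out-of-sample performance]\label{main}
Let Assumption~\ref{ass} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal D$, the following holds for every feasible point of \eqref{prog} and every $\zeta>0$ for which $F_\theta$ is $\zeta$-strongly monotone. For all $\alpha>0$ and $T'\ge1$,
\begin{equation}\label{result}
\PP\bigg[\mathbf e_T\le\sqrt{\frac{\hat\eta_T+\alpha}{\zeta}}\,\bigg]\ge1-6GV\sqrt{\frac{\log(2/\delta)}{2T\alpha^2}}-\frac{40\,nGV}{\alpha\sqrt T}.
\end{equation}
In particular, \eqref{claim} holds as printed whenever $\lambda_R-\lambda_g\ge25V\sqrt{\gamma n}$.
\end{theorem}

\begin{proof}
Let $D=\sup_s\operatorname{diam}\U(s)\le2V$. We may assume $D>0$, since $\Delta\le D$.

\textit{(i) The good event.} For each integer $j\ge1$, put
\[
\sigma_j^2=\frac{jD^2}{4n\sqrt T},\qquad
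h_j(x,z)=\min\Big\{1,\ D^{-2}\,\ell\Big(\sigma_j\sum_ix_i\Phi_i(z),\,z\Big)\Big\},
\]
with $h_j=0$ where the series diverges. Apply Lemma~\ref{shift} to each $h_j$ with $2^{-j}\delta$ in place of $\delta$. All the conclusions hold together with probability at least $1-\delta$. We work on this event.

\textit{(ii) Mean-square error.} Fix $\theta$ and $\zeta$. Strong monotonicity and $\|F_\theta\|\le G$ imply that $\kappa:=2G/(\zeta D)\ge1$. Take $j=\lfloor\kappa\rfloor$ and $v=w/(\zeta\sigma_j)$, with $w$ from Lemma~\ref{coord}. For each $z$,
\[
\sigma_j\sum_i(v_i+\xi_i)\Phi_i(z)=F_\theta(z)/\zeta+q,\qquad q=\sigma_j\sum_i\xi_i\Phi_i(z).
\]
The last series converges almost surely to a centered Gaussian vector with $\E_\xi\|q\|^2\le4n^2\sigma_j^2$. By symmetry, $\langle q,u-\hat u\rangle\ge0$ with probability at least $1/2$. Hence Lemma~\ref{gap} and $\Delta\le D$ give
\[
\tfrac12\Delta(z)^2\le D^2\,\E_\xi h_j(v+\xi,z)\le2L_\theta(z)/\zeta+4n^2\sigma_j^2 .
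\]
Insert these bounds on the two sides of Lemma~\ref{shift}, and use $\|v\|\le\kappa D/(2\sigma_j)$:
\[
\E_z\Delta^2\le\frac{8}{\zeta T}\sum_tL_\theta(z_t)
+\frac{nD^2}{\sqrt T}\Big(4j+\frac{2\kappa^2}{j}\Big)
+\frac{4D^2}{T}\Big(j\log2+\log\frac1\delta\Big).
\]
Since $\kappa/2\le j\le\kappa$, we have $4j+2\kappa^2/j\le6\kappa$ and $4j\log2\le3\kappa$. Moreover $\zeta D^2\kappa\le4GV$, and $\sum_tL_\theta(z_t)\le\sqrt T\|\epsilon\|\le\sqrt T\,\hat\eta_T$. Therefore
\begin{equation}\label{mse}
\zeta\,\E_z\Delta^2\le\frac{8\hat\eta_T}{\sqrt T}+\frac{36\,nGV}{\sqrt T}+\frac{16\,\zeta V^2\log(1/\delta)}{T}.
\end{equation}

\textit{(iii) Markov's inequality.} By \eqref{basic}, $\zeta\Delta^2\le\min\{2GV,\,G^2/\zeta\}$. So \eqref{result} is trivial unless $\hat\eta_T+\alpha$ is smaller than this minimum and $p_1<1$. In that case
\[
\frac{8\hat\eta_T}{\hat\eta_T+\alpha}\le\frac{2(\hat\eta_T+\alpha)}{\alpha}\le\frac{4GV}{\alpha}
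\qquad\text{and}\qquad \zeta\le\frac{G^2}{\alpha}.
\]
Convexity gives $\E\,\mathbf e_T^2\le\E_z\Delta^2$, so Markov's inequality and \eqref{mse} yield
\[
\PP\big[\zeta\mathbf e_T^2>\hat\eta_T+\alpha\big]\le\frac{(4+36n)GV}{\alpha\sqrt T}+\frac{16\,G^2V^2\log(1/\delta)}{T\alpha^2}.
\]
The last term is at most $p_1^2\le p_1$, which proves \eqref{result}.

Finally, $p_2\ge\sqrt{8n/(3\gamma)}\;G(\lambda_R-\lambda_g)/(\alpha\sqrt T)$. This is at least $40nGV/(\alpha\sqrt T)$ when $\lambda_R-\lambda_g\ge25V\sqrt{\gamma n}$.
\end{proof}

\begin{rem}[Comparison of the bounds]
Inequality \eqref{result} differs from \eqref{claim} only in its last term, which has the same order $T^{-1/2}$ and no longer involves the Lipschitz constant $M$. It holds for all $\alpha$ and all feasible points at once, so \eqref{prog} need not be solved to optimality. Both $G$ and $\zeta$ may depend on the data. The index $j$ in the proof is needed only for this reason.
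\end{rem}

\section{Range of Validity of the Original Bound}\label{sec:range}
The auxiliary lemma in the appendix of \cite{MRMG} bounds the complexity of the operator class by that of its kernel part. The $n(n-1)/2$ free entries of $S$ are not counted, and our examples exploit this omission.

Take $\varphi=1$ and $\lambda_g=1$. For a matrix $B$, consider the two-player game with costs $\frac12\|u^1\|^2+\langle u^1,Bu^2\rangle$ and $\frac12\|u^2\|^2-\langle u^1,Bu^2\rangle$. Its pseudogradient
\[
F_B(u)=(u^1+Bu^2,\ u^2-B^\top u^1)
\]
belongs to the model, with $\theta_R=\zeta=1$, $a=0$, $M=(1+\|B\|_{\rm op}^2)^{1/2}$, and $G=MV$. If all its training losses vanish, then it solves \eqref{prog} with $\hat\eta_T=0$.

\begin{exmp}[Failure of the printed bound]\label{counter}
We use unobserved coordinates, in the spirit of \cite{SSSS}. Let $\lambda_R=2$ and $\gamma=T$, and let each player act in $\R^{2T}$. The signal $s$ is uniform on $[2T]$, and
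\[
\U^1(s)=\{re_s:0\le r\le1\},\qquad\U^2(s)=\{e_s\},\qquad u=(e_s,e_s).
\]
These observations are exact equilibria of $F_{-I}$.

Let $B$ be diagonal, with $B_{ss}=-1$ if $s$ occurs in $\mathcal D$ and $B_{ss}=0$ otherwise. Then $F_B$ has zero training losses, and it is the exact fit of least norm among those with $a=0$. At an unobserved signal it predicts $\hat u^1=0$, so $\Delta=1$. At least half of the signals are unobserved. Thus, for $T'=1$ and $\alpha=1/2$, the left side of \eqref{claim} is at most $1/2$ for every dataset.

On the other hand, $V=M=\sqrt2$ and $G=2$, so $p_1=24\sqrt{\log(2/\delta)/T}$ and $p_2<40/\sqrt T$. The right side of \eqref{claim} tends to $1$ as $T\to\infty$.
\end{exmp}

A less favorable choice among the optimal solutions gives a matching lower bound.

\begin{prop}[Sharpness]\label{sharp}
Let $m$ be sufficiently large, $n=3m$, and $T=\lfloor m^2/100\rfloor$. There is a distribution of exact equilibria of $F_0$, with $V=\sqrt3$, that has the following property for all $\gamma>0$ and $\lambda_R\ge\lambda_g=1$. With probability at least $3/4$ over $\mathcal D$, some $F_B$ solves \eqref{prog} with $\hat\eta_T=0$ and $G\le6$, and yet $\PP[\Delta>1/5]\ge1/2$.
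\end{prop}

The proof is in Appendix~\ref{app:sharp}. To apply the proposition, take $T'=1$, $\alpha=1/25$, and $\delta=1/2$. Then $p_1=O(1/n)$ and $p_2=O\big((\lambda_R-\lambda_g)/\sqrt{\gamma n}\big)$, with absolute constants. Hence the factor $40n$ in \eqref{result} cannot be replaced by $o(n)$. Likewise, the number $25$ in Theorem~\ref{main} cannot be replaced by a sufficiently small positive constant.

In both constructions the dimension grows with the sample size. For a fixed model the printed bound is eventually correct, as we prove in Appendix~\ref{app:large}.

\begin{prop}[Large samples]\label{large}
Let Assumption~\ref{ass} hold. There is a $T_0$, depending only on $n$ and $\gamma V^2$, such that for $T\ge T_0$ the last term of \eqref{result} can be deleted. In particular, \eqref{claim} then holds for all $\lambda_R\ge\lambda_g$.
\end{prop}

\begin{rem}[Quadratic games]
We do not reprove the companion bound \cite[Theorem~3.5]{MRMG}, which cannot hold for all $T'$. When the training losses vanish, it bounds $\PP[\mathbf e_T=0]$ from below independently of $T'$. Suppose that the feasible set is a single point with probability $1-p$. Otherwise, let the signal take one fixed value, and let the observed action be one of two points chosen by a fair coin. The training losses all vanish with probability at least $(1-p)^T$, which is close to $1$ for small $p$. However, $\PP[\mathbf e_T=0]\le(1-p/2)^{T'}\to0$ as $T'\to\infty$.
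\end{rem}

\section{Conclusion}
The out-of-sample guarantee for kernel inverse games follows from a two-sided bound on the perturbed regularized gap and a Gaussian change of measure. The complexity term in \cite{MRMG} must be corrected, and the term $nGV/(\alpha\sqrt T)$ has the right worst-case order. The matching lower bound uses an unfavorable optimal solution. We leave open how much a rule for selecting among the optimal solutions can improve the dependence on $n$.

\section{Appendix}

\subsection{Proof of Proposition \ref{sharp}}\label{app:sharp}
We place one copy of Feldman's construction \cite{Feldman} in each column of $B$. Let $J=\lceil\ee^{m/20}\rceil$, and draw vectors $v_{ji}$, for $j\in[m]$ and $i\in[J]$, independently and uniformly from $\{\pm m^{-1/2}\}^m$. A signal is a uniformly random pair $s=(j,W)$ with $j\in[m]$ and $W\subset[J]$. Set
\[
\U^1(s)=\operatorname{conv}\big(\{0\}\cup\{(v_{ji},e_j):i\in W\}\big)\subset\R^{2m},\qquad
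\U^2(s)=\{e_j\},\qquad u=(0,e_j).
\]
Then $u$ is the equilibrium of $F_0$, and we may take $V=\sqrt3$. As $m\to\infty$, the following events hold with probability tending to one, jointly over the vectors and the training signals.
\begin{enumerate}
\item We have $\langle v_{ji},v_{ji'}\rangle\le1/2$ for all $j$ and $i\ne i'$. By Hoeffding's inequality, this fails with probability at most $mJ^2\ee^{-m/8}$.
\item Each $j$ occurs at most $m/25$ times. Its count $X$ satisfies $\E\,\ee^X\le\ee^{(\ee-1)m/100}$, so this fails with probability at most $m\ee^{-m/50}$.
\item For each $j$, some index lies in none of the sets $W$ observed together with $j$. Given (ii), this fails with probability at most $m\exp(-J2^{-m/25})$. Let $i(j)$ be the least such index, or $1$ if there is none.
\item The matrix $Z$ with columns $v_{j,i(j)}$ has $\|Z\|_{\rm op}\le3$. Indeed, the indices $i(j)$ depend only on the signals, so $\sqrt m\,Z$ is a square matrix of independent random signs. For such matrices $\|Z\|_{\rm op}\to2$ in probability \cite{Geman}.
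\end{enumerate}
By Fubini's theorem, we can fix the vectors so that all four events hold with probability at least $3/4$ over $\mathcal D$.

Let $B$ have columns $b_j=(-v_{j,i(j)},e_j/2)$. Then $\|B\|_{\rm op}^2\le9+\frac14$, so $G\le6$. By (i), $\langle b_j,(v_{ji},e_j)\rangle\ge0$ for $i\ne i(j)$. By (iii), all training losses therefore vanish.

With probability $1/2$, a test signal has $i(j)\in W$. Then $y=(v_{j,i(j)},e_j)$ is feasible, and the predicted action $x=\hat u^1$ satisfies
\[
0\le\langle x+b_j,y-x\rangle\le\|x\|\,\|y-b_j\|-\tfrac12 .
\]
Since $\|y-b_j\|=\sqrt{17}/2<5/2$, we obtain $\Delta=\|x\|>1/5$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{large}}\label{app:large}
We use a standard covering argument, in the supremum norm over $s\in\mathbb S$ and $\|u\|\le V$. Implied constants depend only on $n$ and $\rho=4\gamma V^2$.

We have $\nabla_uk(u_t,u)=2\gamma(u_t-u)\ee^{-x}$ with $x=\gamma\|u_t-u\|^2\le\rho$. Replace $\ee^{-x}$ by its first $r$ Taylor terms. This changes $F_\theta/G$ by at most $\sqrt{2\ee\rho}\,\rho^r/r!$, which is at most $1/T$ for some $r=O(\log T)$. The result has norm at most $2$, and it has the form $\varphi(s)S'u+P(u)$ with a matrix $S'$ and a polynomial map $P$ of degree less than $2r$. Such fields form a fixed space of dimension $d=O(\log^nT)$. By volume comparison, its ball of radius $2$ has a $1/T$-net $\mathcal N$ with $|\mathcal N|\le(1+4T)^d$. Every $F_\theta/G$ lies within $2/T$ of $\mathcal N$.

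Let $L_f$ be the first-order loss of a fixed field $f$. The event $\PP_z[L_f(z)>\max_tL_f(z_t)]>p$ requires all $T$ training losses to fall in a set of probability at most $1-p$. It therefore has probability at most $\ee^{-pT}$. Take $p=\log(|\mathcal N|/\delta)/T$. With probability at least $1-\delta$, this event occurs for no $f\in\mathcal N$.

The map $f\mapsto L_f(z)$ is positively homogeneous and $2V$-Lipschitz, and $\max_tL_\theta(z_t)\le\hat\eta_T$. Hence $\PP_z[L_\theta>\hat\eta_T+8GV/T]\le p$. Also $L_\theta\le2GV$. By \eqref{basic}, convexity, and Markov's inequality,
\[
\PP\big[\zeta\mathbf e_T^2>\hat\eta_T+\alpha\big]\le\frac{\E_z\max\{L_\theta-\hat\eta_T,0\}}{\alpha}
\le\frac{2GV(4+\log|\mathcal N|)}{\alpha T}+\frac{2GV\log(1/\delta)}{\alpha T}.
\]
Since $p_1\ge3GV/(\alpha\sqrt T)$ and $\log|\mathcal N|=O(\log^{n+1}T)$, the first term is at most $p_1/2$ for $T\ge T_0$. As in the proof of Theorem~\ref{main}, we may assume $\alpha<2GV$ and $p_1<1$. The second term is then at most $\frac29p_1^2\le p_1/2$. \hfill$\blacksquare$

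\end{document}
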